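# One compact linear relaxation implies all conflict graph inequalities for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear relaxations of the precedence constrained knapsack problem (PCKP) with $n$ items. For any list of $s\ge1$ covers, we show that there are at most $n^2s$ precedence-closed sets, none containing a listed cover, such that every feasible solution lies in one of them. Such a family of polynomial size can be built in deterministic polynomial time. Hence a linear relaxation of polynomial size, using additional variables, implies all clique-based facets, all inequalities valid for the stable set polytope of the conflict graph and, for fixed $K$, all sequentially lifted $K$-cover inequalities. This holds although every graph occurs as a conflict graph, up to isolated nodes. It also follows that the PCKP can be solved in time polynomial in the input size and the number of minimal induced covers. We show that the exponent in the size of the relaxation must grow linearly with $K$ if it is to imply everything that follows from covers of cardinality at most $K$. We also show that no fixed level of the Lasserre hierarchy implies all conflict graph inequalities.

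*Keywords:* Precedence constrained knapsack problem; Conflict graphs; Cover inequalities; Extended formulations.

## 1 Introduction

This paper concerns linear relaxations of the *precedence constrained knapsack problem* (PCKP). An instance has a set $\mathcal N$ of $n$ items, with integer values $c_i$ and positive integer weights $a_i$, and a positive integer capacity $b$. It also has an acyclic set of arcs $\mathcal S$, where $(i,j)\in\mathcal S$ means that item $i$ requires item $j$. The problem is to maximize $\sum_i c_ix_i$ over the set $P$ of solutions to

$$\sum_{i\in\mathcal N}a_ix_i\le b, \tag{1}$$

$$x_i\le x_j\quad\text{for all }(i,j)\in\mathcal S, \tag{2}$$

$$x\in\{0,1\}^{\mathcal N}. \tag{3}$$

The PCKP arises in mine planning and network design, and is NP-hard [15].

Polyhedral work on the problem has concentrated on *covers*, which are sets of items that cannot all be packed. Boyd [7] and Park and Park [18] derived valid inequalities from covers. Van de Leensel et al. [22] lifted such inequalities to facets, and showed that computing the lifting coefficients is strongly NP-hard. Boland, Fricke, Froyland and Sotirov [4] avoided lifting by using the *conflict graph*, whose edges are the covers with two items. They determined which of its maximal cliques give facets, and named the separation of these facets as a topic for further work.

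We ask how much of the information in the conflict graph a tractable relaxation can use. Every graph occurs as a conflict graph, up to isolated nodes, so even the clique inequalities are NP-hard to separate. Beyond the cliques lie all the other facets of an arbitrary stable set polytope.

Nevertheless, all of this information can be used. Let $P_2$ be the set of solutions to (2) and (3) that contain no conflicting pair. Optimization over $conv(P)$ is NP-hard, and so is optimization over $conv(P_2)$. We prove that one can always construct, in polynomial time, a linear program whose projection $Q$ satisfies

$$conv(P)\subseteq Q\subseteq conv(P_2).$$

The same holds with the conflict graph replaced by any explicit list of covers. The reason is that a polynomial number of conflict-free sets suffices to contain every feasible solution. This strengthens an intersection inequality of Boros, Gurvich, Khachiyan and Makino [5, 6] from a packing statement to a constructive covering statement.

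Section 2 gives the notation and reduces the construction of $Q$ to a combinatorial problem. Section 3 solves that problem, first with randomization and then without, and derives the consequences. Section 4 compares the results with earlier approaches. Section 5 gives examples and lower bounds.

## 2 Notation and Properties of Covers and Conflicts

### 2.1 Summary of Notation

Table 1 collects the notation, which follows [4] where possible.

| Notation | Definition |
|---|---|
| $a(B)$, $x(B)$ | the weight and the characteristic vector of $B\subseteq\mathcal N$ |
| $A_i$ | item $i$ and all items that it requires, directly or indirectly |
| $A(B)$ | the union of the sets $A_i$ for $i\in B$ |
| $H(B)$ | the weight of $A(B)$ |
| $CG=(\mathcal N,E)$ | the conflict graph, with $\{i,j\}\in E$ when $H(\{i,j\})>b$ |
| $\mathcal E$, $s$ | a pool of covers, and the number of its members |
| $P_{\mathcal E}$, $P_K$ | the integer relaxations of Definition 1 |
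| $\mathcal F$, $Q(\mathcal F)$ | a family of envelopes, and the polytope that it defines |

Table 1: Summary of Notation

A set $B$ is **closed** if $A(B)=B$. It is a **feasible packing** if it is closed and $a(B)\le b$. A set $C$ is a **cover** if $H(C)>b$. The inclusion-minimal covers are the *minimal induced covers* of [18].

Zero weights and zero capacity may also be allowed. Replacing $a_i$ by $(n+1)a_i+1$ and $b$ by $(n+1)b+n$ makes the data positive, and changes neither the feasible packings nor the covers.

An **extended formulation** of a polytope is a linear system whose solution set projects onto it. Its **size** is the number of inequalities.

### 2.2 Properties of Pools and Envelopes

**Definition 1.** *A **pool** is a list $\mathcal E$ of covers. Let $P_{\mathcal E}$ be the set of vectors $x(B)$ such that $B$ is closed and contains no member of $\mathcal E$. We write $P_K$ when the pool consists of all covers with at most $K$ items.*

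Thus $P\subseteq P_{\mathcal E}$. The set $P_{\mathcal E}$ keeps the integrality constraints, and replaces (1) by the cover inequalities of the pool.

**Definition 2.** *An **envelope** for $\mathcal E$ is a closed set that contains no member of $\mathcal E$. A family of envelopes is **complete** if every feasible packing is a subset of one of them.*

An envelope may exceed the capacity. For the empty pool, $\{\mathcal N\}$ is a complete family, so we assume $s\ge1$ unless stated otherwise. A **transversal** of a list of sets is a set that meets each of them.

**Lemma 1.** *Let $T$ be a transversal of $\mathcal D=(A(C):C\in\mathcal E)$. Then $B(T)=\{i:A_i\cap T=\emptyset\}$ is an envelope, and it contains every closed set disjoint from $T$.*

*Proof.* If $j\in A_i$ then $A_j\subseteq A_i$, so $B(T)$ is closed. If $C\subseteq B(T)$ then $A(C)\cap T=\emptyset$, so $C\notin\mathcal E$. Finally, if $U$ is closed and disjoint from $T$, then $A_i\subseteq U$ is disjoint from $T$ for all $i\in U$. □

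For a family $\mathcal F$ of envelopes, let $Q(\mathcal F)$ be the projection onto $x$ of the following disjunctive system in the sense of Balas [2]:

$$
\begin{aligned}
&x=\sum_{B\in\mathcal F}x^B,\qquad \sum_{B\in\mathcal F}\lambda_B=1,\\
&0\le x^B_i\le\lambda_B &&\text{for all }B\in\mathcal F,\ i\in\mathcal N,\\
&x^B_i\le x^B_j &&\text{for all }B\in\mathcal F,\ (i,j)\in\mathcal S,\\
&x^B_i=0 &&\text{for all }B\in\mathcal F,\ i\notin B.
\end{aligned}
$$

This system has size $|\mathcal F|(2n+|\mathcal S|)$.

**Lemma 2.** *$Q(\mathcal F)$ is the convex hull of the vectors $x(U)$, where $U$ is a closed subset of a member of $\mathcal F$. If $\mathcal F$ is complete, then $conv(P)\subseteq Q(\mathcal F)\subseteq conv(P_{\mathcal E})$.*

*Proof.* The system describes the convex hull of the union of the polytopes
$$\{x\in[0,1]^{\mathcal N}: x\text{ satisfies (2)},\ x_i=0\text{ for }i\notin B\},\qquad B\in\mathcal F.$$
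Each is integral, since the matrix of (2) is totally unimodular. This proves the first claim. Completeness gives the first inclusion. The second holds because a subset of an envelope contains no member of $\mathcal E$. □

One may also add the inequalities $\sum_i a_ix_i^B\le b\lambda_B$. Both inclusions are preserved, and the relaxation then implies (1) as well.

### 2.3 Conflict Graphs and their Valid Inequalities

Every point of $P_2$ is a stable set of $CG$. Hence every inequality valid for the stable set polytope of $CG$ is valid for $P_2$. The facets of Boland et al. [4] have one of the forms

$$\sum_{j\in\mathcal C}x_j\le1\qquad\text{or}\qquad\sum_{j\in\mathcal C}x_j\le x_i, \tag{4}$$

where $\mathcal C$ is a clique of $CG$ and $i\in\bigcap_{j\in\mathcal C}A_j$. Both are instances, with $K=2$, of

$$\sum_{i\in I}\alpha_ix_i+\sum_{i\in J}\alpha_i(1-x_i)\le K-1, \tag{5}$$

where $I$ and $J$ are disjoint and the $\alpha_i$ are nonnegative integers. A *$K$-cover* is a cover all of whose $K$-item subsets are covers. The sequentially lifted $K$-cover inequalities of [22] also have the form (5), for every lifting order.

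**Lemma 3.** *Every inequality (5) that is valid for $P$ is valid for $P_K$.*

*Proof.* Suppose that $x(B)\in P_K$ violates (5). The left-hand side is then at least $K$, and at most $K$ of its terms suffice to reach $K$. Let these terms be indexed by $I'\subseteq I\cap B$ and $J'\subseteq J\setminus B$.

Since $I'\subseteq B$ and $|I'|\le K$, the set $I'$ is not a cover. So $A(I')$ is a feasible packing. It contains $I'$, and it avoids $J'$ because it lies in $B$. It therefore violates (5), a contradiction. □

## 3 Envelope-Based Relaxations for the PCKP Polyhedron

By Lemma 1, it is enough to find a short list of transversals of $\mathcal D$ such that every set of weight at most $b$ avoids one of them. The only property of $\mathcal D$ that we use is that all its members weigh more than $b$.

### 3.1 A Randomized Construction

**Procedure 1.** *The input is a set $V$ of items and a nonempty list $\mathcal D$ of subsets of $V$. Set $T=\emptyset$, and repeatedly perform the first step that applies.*

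1. *If a member of $\mathcal D$ is empty, abort.*
2. *If some item lies in every member of $\mathcal D$, let $p$ be the first such item. With probability $1/|V|$, stop and return $T\cup\{p\}$. Otherwise delete $p$ from $V$ and from every member of $\mathcal D$.*
3. *For $p\in V$, let $s_p\ge1$ be the number of members of $\mathcal D$ that do not contain $p$. Draw $p$ with probability proportional to $a_ps_p$. Move $p$ from $V$ to $T$, and discard the members of $\mathcal D$ that contain $p$.*

The list remains nonempty, and each pass that does not stop shrinks $V$. Any returned set is a transversal of the original list, because each original member was either hit when it was discarded or contains the final item.

**Lemma 4.** *Let $\mathcal D$ have $s$ members, and let $U\subseteq V$ satisfy $a(U)<a(D)$ for all $D\in\mathcal D$. Then Procedure 1 returns a set disjoint from $U$ with probability at least $1/(|V|s)$.*

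*Proof.* We use induction on $m=|V|$. The hypothesis implies that $U\ne V$ and that no member of $\mathcal D$ is empty. If $m=1$, then $U=\emptyset$ and Step 2 returns a set with probability one. For $m\ge2$ there are three cases.

1. **Case (a)**: Step 2 applies and $p\notin U$.

   The procedure returns $\{p\}$ with probability $1/m$.

2. **Case (b)**: Step 2 applies and $p\in U$.

   Deleting $p$ lowers the weight of $U$ and of every member of $\mathcal D$ by $a_p$. So the hypothesis holds for $U\setminus\{p\}$ in the reduced instance. By induction, the probability of success is at least
   $$\Big(1-\frac1m\Big)\frac1{(m-1)s}=\frac1{ms}.$$

3. **Case (c)**: Step 3 applies.

   By double counting,
   $$\sigma:=\sum_{p\in V}a_ps_p=\sum_{D\in\mathcal D}a(V\setminus D)<s\cdot a(V\setminus U).$$
   If the item $p$ drawn lies outside $U$, the hypothesis holds for $U$ and the $s_p$ remaining sets. By induction, the probability of success is at least
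   $$\sum_{p\in V\setminus U}\frac{a_ps_p}{\sigma}\cdot\frac1{(m-1)s_p}=\frac{a(V\setminus U)}{\sigma(m-1)}>\frac1{ms}.\qquad\square$$

**Theorem 1.** *Every pool of $s\ge1$ covers has a complete family of at most $n^2s$ envelopes. Such a family is obtained from $n^2s$ independent runs of Procedure 1 with probability at least $1-(2/e)^n$.*

*Proof.* Run the procedure with $V=\mathcal N$ and $\mathcal D=(A(C):C\in\mathcal E)$, and keep $B(T)$ for each returned set $T$. By Lemmas 1 and 4, a fixed feasible packing lies in none of these envelopes with probability at most $(1-1/(ns))^{n^2s}\le e^{-n}$. There are at most $2^n$ feasible packings. □

The bound cannot be improved by more than a factor of order $n$. Take unit weights, no arcs and $b=n-k$, for fixed $k$. Let the pool consist of the $s=\binom n{k-1}$ sets with $b+1$ items. No envelope has more than $b$ items, so a complete family has at least $\binom nk=s(n-k+1)/k$ members.

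### 3.2 A Deterministic Construction

If the random family is incomplete, the relaxation may cut off a feasible solution. We now remove this risk, at the price of a larger polynomial. The idea is to guess the member of $\mathcal D$ closest to the unknown packing, and to sample items at the scale of their distance.

We use expander walks, a technique of Ajtai, Komlós and Szemerédi [1]. For every $q$ there is an explicit 8-regular multigraph on $\mathbb Z_q^2$ whose symmetric transition matrix $M$ has norm at most $5\sqrt2/8<0.9$ on the vectors with sum zero. This is the theorem of Gabber and Galil; see [14, Theorem 8.2]. A *random walk* $(g_1,\dots,g_L)$ starts at a uniform node and follows uniform edges, so it has $q^28^{L-1}$ equally likely outcomes. The following bound is standard.

**Lemma 5.** *Let each of $F_1,\dots,F_L\subseteq\mathbb Z_q^2$ have density at most $31/32$. A random walk has $g_j\in F_j$ for all $j$ with probability at most $(1-1/320)^{L-1}$.*

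*Proof.* Let $M_0$ be the orthogonal projection onto the constant vectors. Then $M=0.1M_0+0.9M_1$ with $\|M_1\|\le1$. If $\Pi_j$ is the coordinate projection onto $F_j$, then
$$\|\Pi_{j+1}M\Pi_j\|\le0.1\cdot\tfrac{31}{32}+0.9=1-\tfrac1{320}.$$
The probability equals $\langle u,\Pi_LM\Pi_{L-1}\cdots M\Pi_1u\rangle$, where $u$ is the constant unit vector. □

Fix a prime $q$ with $100n\le q\le200n$, and identify the items with distinct residues modulo $q$. Put $L=1+\lceil320\ln(2s)\rceil$, so that the bound in Lemma 5 is at most $1/(2s)$. For a scale $\Delta>0$ and for $h=(h',h'')\in\mathbb Z_q^2$, define

$$\pi_p=\frac1q\left\lceil\frac{q\min(a_p,\Delta)}{10\Delta}\right\rceil,\qquad R(h)=\{p\in\mathcal N:(h'p+h'')\bmod q<q\pi_p\}.$$

For uniform $h$, the events $p\in R(h)$ are pairwise independent and have probabilities $\pi_p$. Writing $\pi(X)=\sum_{p\in X}\pi_p$, we have

$$\pi_p\le0.11,\qquad\frac{\min(a(X),\Delta)}{10\Delta}\le\pi(X)\le\frac{a(X)}{10\Delta}+0.01. \tag{6}$$

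**Procedure 2.** *Let $\mathcal D=(A(C):C\in\mathcal E)$. Perform the following steps for each $D_0\in\mathcal D$ and each power of two $\Delta$ with $1\le\Delta<2a(\mathcal N)$.*

1. *Call $D\in\mathcal D$ **near** if $a(D_0\setminus D)\le3\Delta$, and **far** otherwise. Define*
   $$\Phi(h_1,\dots,h_L)=\sum_{D\text{ near}}\ \prod_{j=1}^L\big(1+|R(h_j)\cap(D_0\setminus D)|\big).$$
2. *Find shifts $t_1,\dots,t_L\in\mathbb Z_q^2$ such that the average of $\Phi(g_1+t_1,\dots,g_L+t_L)$ over all walks is at most $s2^L$. Retain the walks for which this value of $\Phi$ is at most $3s2^L$.*
3. *For each retained walk put $R_j=R(g_j+t_j)$. Output $B(T)$ for every transversal $T$ of $\mathcal D$ of the form $T_1\cup T_2\cup T_3$, where*
   - *$T_1=\bigcup_{j\in I}(R_j\setminus D_0)$ for some $I\subseteq\{1,\dots,L\}$;*
   - *$T_2$ is formed by fixing a near set $D$ and choosing, for each $j$, at most one item of $R_j\cap(D_0\setminus D)$;*
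   - *$T_3$ has at most one item.*

**Theorem 2.** *Procedure 2 outputs a complete family of envelopes. It can be carried out deterministically in time polynomial in $s$ and the size of the instance.*

*Proof.* **Running time.** Since $L=O(\log 2s)$, both $2^L$ and the number of walks are polynomial. Suppose that the shifts are independent and uniform. For each walk, the points $g_j+t_j$ are then independent and uniform. By (6), $\pi(D_0\setminus D)\le0.31$ for every near $D$, so the expectation of $\Phi$ is at most $s2^L$.

We fix the shifts one at a time, trying all $q^2$ values and never increasing the conditional expectation of the average over walks. That expectation is computed exactly by replacing each unfixed factor with $1+\pi(D_0\setminus D)$. This implements Step 2. Step 3 examines at most $2^L\cdot3s2^L\cdot(n+1)$ sets per retained walk.

**The correct guess.** Let $U$ be a feasible packing. By Lemma 1, it suffices to show that Step 3 finds a transversal disjoint from $U$. Choose $D_0\in\mathcal D$ to minimize $\delta=a(D_0\setminus U)$. Then $\delta$ is a positive integer. Let $\Delta$ be the power of two with $\delta\le\Delta<2\delta$.

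Since $a(U)<a(D_0)$, we have $a(U\setminus D_0)<\delta$. Thus the symmetric difference $Z$ of $U$ and $D_0$ weighs less than $2\Delta$, and $\pi(Z)\le0.21$.

Put $W_D=D\setminus U$ if $D$ is near, and $W_D=D\setminus(U\cup D_0)$ if $D$ is far. We claim that $a(W_D)\ge\delta$. For near $D$ this follows from the choice of $D_0$. For far $D$, use $a(D_0)\le a(U)+\delta<a(D)+\delta$ to get
$$a(D\setminus D_0)=a(D)-a(D_0)+a(D_0\setminus D)>3\Delta-\delta.$$
Removing $U\setminus D_0$ leaves weight greater than $3\Delta-2\delta\ge\delta$, which proves the claim.

**A good walk.** By the claim and (6), $\pi(W_D)\ge0.05$. Let $W'_D$ be a minimal subset of $W_D$ with $\pi(W'_D)\ge0.05$. Then $\pi(W'_D)\le0.16$.

Call $h$ *good for $D$* if $R(h)\cap(Z\cup W'_D)=\{p\}$ for some $p\in W'_D$. These events are disjoint for different $p$. By pairwise independence, the density of good points is at least
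$$\sum_{p\in W'_D}\pi_p\big(1-\pi(Z\cup W'_D)\big)\ge0.05\cdot0.63>\frac1{32}.$$

Shifts preserve density. By Lemma 5, a fraction at most $1/(2s)$ of the walks have no index $j$ with $g_j+t_j$ good for $D$. Hence at least half of the walks have a good index for every $D\in\mathcal D$. By Markov's inequality, Step 2 retains at least two thirds of the walks. Fix a walk with both properties.

**The transversal.** Let $I=\{j:R_j\cap(U\setminus D_0)=\emptyset\}$, and let $T_1$ be the corresponding set in Step 3. Let $Y$ be the set of items $p$ such that $R_j\cap(D_0\setminus U)=\{p\}$ for some $j$. Both $T_1$ and $Y$ are disjoint from $U$, and different items of $Y$ arise from different indices $j$.

Take $D\in\mathcal D$, a good index $j$ for $D$, and the associated item $p\in W_D$. Since $R_j\cap Z\subseteq\{p\}$ and $p\notin U$, we have $j\in I$. If $p\notin D_0$ then $p\in T_1$, and if $p\in D_0$ then $p\in Y$. So $T_1\cup Y$ is a transversal. Moreover, $T_1$ alone meets every far set, because $W_D$ avoids $D_0$ when $D$ is far.

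Choose a minimal $Y'\subseteq Y$ such that $T_1\cup Y'$ is a transversal. If $Y'=\emptyset$, take $T_2=T_3=\emptyset$, which is allowed since $D_0$ is near.

Otherwise pick $p\in Y'$. By minimality, some $D\in\mathcal D$ is disjoint from $T_1\cup(Y'\setminus\{p\})$. This $D$ is near, and $Y'\setminus\{p\}\subseteq D_0\setminus D$. Hence $T_2=Y'\setminus\{p\}$ and $T_3=\{p\}$ are allowed. In both cases Step 3 finds $T_1\cup Y'$. □

### 3.3 The Relaxation and its Consequences

**Theorem 3.** *For every PCKP instance and every pool $\mathcal E$ of $s\ge1$ covers, there is an integral polytope $Q$ with*
$$conv(P)\subseteq Q\subseteq conv(P_{\mathcal E})$$
*that has an extended formulation of size at most $n^2s(2n+|\mathcal S|)$. A possibly larger formulation of such a polytope can be constructed deterministically in time polynomial in $s$ and the size of the instance.*

*In particular, for each fixed $K\ge2$ one can construct in polynomial time a linear relaxation of $P$ that implies*

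*(i) all clique inequalities (4);*

*(ii) all inequalities valid for the stable set polytope of $CG$; and*

*(iii) all inequalities (5) valid for $P$, including all sequentially lifted $K$-cover inequalities.*

*Proof.* The first part follows from Lemma 2 and Theorems 1 and 2. For the second, list the at most $n^K$ covers with at most $K$ items. Then use Lemma 3 and $P_K\subseteq P_2$. □

This answers the separation question of [4] in the following sense. A violated clique inequality is hard to find (Proposition 1), but a cut that is violated at least as much is not.

**Corollary 1.** *Given a pool $\mathcal E$ and a rational point $x^*\notin conv(P_{\mathcal E})$, one can find in polynomial time an inequality that is valid for $P$ and violated by $x^*$. Its violation is at least that of every inequality valid for $P_{\mathcal E}$, when all coefficient vectors are scaled to have $\ell_1$-norm one.*

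*Proof.* Compute the $\ell_\infty$-distance from $x^*$ to $Q$ by linear programming. An optimal dual solution gives an inequality of largest scaled violation among those valid for $Q$. It is valid for $P$, and every inequality valid for $P_{\mathcal E}$ is valid for $Q$. □

Generating the pool as it is needed gives an exact algorithm.

**Corollary 2.** *Let $\mathcal N'\subseteq\mathcal N$ contain exactly $m$ minimal covers, which are not given. The maximal subsets of $\mathcal N'$ that are not covers can be listed in time polynomial in $m$ and the size of the instance. Within the same time bound,*

*(i) the PCKP can be solved, if $\mathcal N'$ contains all items of positive value; and*

*(ii) an extended formulation of $conv(P)$ can be constructed, if $\mathcal N'=\mathcal N$.*

*Proof.* Start with the empty pool, and compute a complete family. If $B\cap\mathcal N'$ is a cover for some envelope $B$, shrink it greedily to a minimal cover. This cover is not in the pool, since it lies in $B$. Add it and repeat.

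After at most $m$ additions, no set $B\cap\mathcal N'$ is a cover. If $S\subseteq\mathcal N'$ is not a cover, then $A(S)$ is a feasible packing, so $S\subseteq B\cap\mathcal N'$ for some $B$. The required sets are therefore the maximal sets of the form $B\cap\mathcal N'$.

For (i), replacing a feasible packing $U$ by $A(U\cap\mathcal N')$ does not decrease its value. So it suffices to find a closed subset of maximum value in $A(S)$ for each listed set $S$, which is a linear program. For (ii), all final envelopes are feasible packings, so $Q(\mathcal F)=conv(P)$ by Lemma 2. □

The results extend to $d$ knapsack constraints with nonnegative weights. Here a cover is a set $C$ for which $A(C)$ violates at least one of the constraints.

**Corollary 3.** *With $d$ knapsack constraints, every pool of $s\ge1$ covers has a complete family of at most $(n^2s)^d$ envelopes. Hence some polytope between $conv(P)$ and $conv(P_K)$ has an extended formulation of size $O(n^{d(K+2)+2})$.*

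*Proof.* Assign each cover to a constraint that it violates, and apply Theorem 1 to each constraint separately. Take all intersections of $d$ envelopes, one from each family. These sets are closed, they contain no member of the pool, and every feasible packing lies in one of them. Now apply Lemma 2 with $s\le n^K$. □

## 4 Earlier Approaches to Covers and Conflicts

### 4.1 Intersection Inequalities and Frequent Sets

The closest earlier result is the intersection inequality of Boros et al. [5, 6]. In our terms, it gives the following bound. If $U_1,\dots,U_k$ are feasible packings and every union of two of them contains a member of the pool, then $k\le ns$. Their proof uses induction and weighted double counting, and Case (c) of Lemma 4 follows the same pattern.

Lemma 4 implies this bound, since no envelope contains two of the $U_i$. Their result limits the number of pairwise incompatible packings. Theorems 1 and 2 go further by dividing *all* packings into few compatible classes and by constructing those classes, which is what a formulation requires.

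The application in [5] is to a binary matrix, where a set of columns is *frequent* if at least $t$ rows have ones in all of them. It is shown there that, unless all sets are frequent, the number of maximal frequent sets is at most the number of rows times the number of minimal infrequent sets. The algorithm of Gunopulos et al. [13] finds both families by hypergraph dualization, which gives a quasi-polynomial bound.

Corollary 2 lists the maximal frequent sets in time *polynomial* in the size of the matrix and the number of minimal infrequent sets. To see this, give the rows weight one and the columns weight zero, and let each column require the rows in which it has a zero. Let $b$ be the number of rows minus $t$, and let $\mathcal N'$ be the set of columns. A set of columns is then a cover exactly when it is infrequent.

Theorem 1 also has a purely Boolean form.

**Corollary 4.** *Suppose that a linear inequality in $n$ binary variables, with integer data of any sign, implies a conjunction of $s\ge1$ clauses. Then some formula in disjunctive normal form with at most $n^2s$ terms is implied by the inequality and implies the conjunction.*

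*Proof.* We may assume that the inequality has a solution and that no clause is a tautology. Complement variables so that the inequality has the form (1) with nonnegative weights. If $C$ indexes the negated variables of a clause, then the clause is false at $x(C)$, so $C$ is a cover. Apply Theorem 1 with no arcs, and take the term $\bigwedge_{i\notin B}\neg x_i$ for each envelope $B$. □

### 4.2 Comparison with General-Purpose Relaxations

For the stable set problem, the clique inequalities are implied by a semidefinite program of polynomial size [12]. They are also implied by a linear program of size $n^{O(\log n)}$, by the construction of Yannakakis [23]. A theorem of Göös [11] implies that, for some graphs, no linear relaxation of polynomial size implies them all. Eisenbrand et al. [8] give quasi-polynomial linear formulations that approximate the Gomory closure of packing problems, and note the same obstruction.

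Theorem 3 escapes this obstruction because $Q$ needs to contain only the stable sets that fit in the knapsack. We know of no earlier linear relaxation of polynomial size for the PCKP that implies even the inequalities (4).

For set covering, Bienstock and Zuckerberg [3] give polynomial-size relaxations that imply all valid inequalities of bounded pitch. Fiorini, Huynh and Weltge [9] extend this to sets described by small monotone formulas. A clique inequality on $k$ items has pitch $k-1$ in the complemented variables, so these results do not cover large cliques. Theorem 3(iii) is a packing counterpart for the PCKP. Theorem 3(ii) places no bound on the coefficients or the right-hand side.

## 5 Application of Envelope-Based Relaxations to PCKP Examples

Most of our examples come from one construction. Let $\Gamma$ be a graph with $\nu$ nodes, and let $\mathcal L$ be a list of $m$ of its stable sets, with repetition allowed. The instance $I(\Gamma,\mathcal L)$ has a *node item* of weight one for each node, and a *base item* of weight $\nu+1$ for each entry of $\mathcal L$. A node item requires the base items of the entries that do not contain it. The capacity is $b=(\nu+1)m-1$.

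A closed set is feasible exactly when it omits a base item. Hence a set of node items is a cover exactly when it lies in no entry of $\mathcal L$. In particular, $CG$ contains $\Gamma$.

### 5.1 An Odd Hole

Let $\Gamma$ be a 5-cycle and let $\mathcal L$ list its five maximal stable sets, so that $b=29$. Give the node items value one and the base items value zero. The edges of $CG$ are those of $\Gamma$. Each edge $\{v,w\}$ has one common predecessor $p$, and gives the inequality $x_v+x_w\le x_p$.

In the standard relaxation, with or without these inequalities, symmetry lets us give all node items a value $\xi$ and all base items a value $\eta$. The constraints become $5\xi+30\eta\le29$ and $0\le\xi\le\eta\le1$, and the clique inequalities add $2\xi\le\eta$. Every complete family of envelopes for the conflict graph enforces $\sum_vx_v\le2$. Table 2 gives the resulting bounds.

| Formulation | LP value | IP value |
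|---|---|---|
| Standard relaxation | $29/7\approx4.14$ | 2 |
| With all clique inequalities | $29/13\approx2.23$ | 2 |
| Envelope-based relaxation | 2 | 2 |

Table 2: Bounds for the odd hole example

### 5.2 Arbitrary Conflict Graphs

The following simple observation shows that $Q$ cannot be replaced by $conv(P_2)$ in Theorem 3.

**Proposition 1.** *Every graph is, up to isolated nodes, the conflict graph of an instance of polynomial size. It is NP-hard to separate the inequalities (4) and to optimize over $P_2$. For some instances, every extended formulation of $conv(P_2)$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* Let $\mathcal L$ list three times each stable set with at most two nodes, including the empty set. The base items are then isolated in $CG$, and the node items induce $\Gamma$.

The face of $conv(P_2)$ on which all base variables equal one is the stable set polytope of $\Gamma$. This gives the hardness of optimization. It also gives the size bound, since some stable set polytopes need size $2^{\Omega(\sqrt\nu)}$ [10].

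For separation, let $k\ge2$, and give the base variables value $1/2$ and the node variables value $1/(2k-2)$. All node items require the base items of the empty set. So this point violates an inequality (4) exactly when $\Gamma$ has a clique with $k$ nodes. □

### 5.3 The Lasserre Hierarchy

A point lies in *level $r$* of the Lasserre hierarchy for (1)–(3) if it equals $(\mathbb E x_i)_i$ for a linear functional $\mathbb E$ on the real functions on $\{0,1\}^{\mathcal N}$ with the following properties:

- $\mathbb E1=1$, and $\mathbb E(g^2)\ge0$ whenever $\deg g\le r+1$;
- $\mathbb E(\ell g^2)\ge0$ whenever $\deg g\le r$ and $\ell$ is the slack of (1), of (2) or of a variable bound.

We use a theorem of Schoenebeck [21]. There are a constant $0<\gamma\le1$ and arbitrarily large graphs $\Gamma$ with the following property. For $r=\lfloor\gamma\nu\rfloor$, some functional $\mathbb E_0$ in the node variables satisfies the first condition above, vanishes on all monomials whose support is not stable, and has $\sum_v\mathbb E_0x_v\ge\frac32\alpha(\Gamma)$. Here $\alpha(\Gamma)$ is the stability number.

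The proof below uses a constraint whose violation at infeasible points is tiny compared with its slack elsewhere, as in Kurpisz et al. [17].

**Proposition 2.** *There are arbitrarily large instances for which level $\Omega(\log n)$ of the Lasserre hierarchy violates an inequality valid for the stable set polytope of $CG$ by a factor of at least $9/8$.*

*Proof.* Take $\Gamma$, $r$ and $\mathbb E_0$ as above, and set $\mathbb E_0$ to zero on the monomials of degree above $2r+2$. Monomials of degree at most $r+1$ have values in $[0,1]$, so by Cauchy–Schwarz all monomials have values in $[-1,1]$. Möbius inversion gives $\mathbb E_0f=\sum_Sw(S)f(x(S))$, where $S$ ranges over the stable sets and $|w(S)|\le2^\nu$.

Let $\mathcal L$ list each stable set in $r+1$ batches of $\mu=4^{\nu+r+2}$ copies. Then $n=2^{O(\nu)}$, so $r=\Omega(\log n)$.

For a stable set $S$ and $J\subseteq\{1,\dots,r+1\}$, let $z(S,J)$ be the characteristic vector of the set consisting of $S$ and all base items except the batches of $S$ indexed by $J$. This set is closed, and it is feasible if $J\ne\emptyset$. Define
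$$\mathbb Ef=\frac34\sum_Sw(S)f(z(S,\emptyset))+\frac14\operatorname*{avg}_{S,\ J\ne\emptyset}f(z(S,J)).$$

Clearly $\mathbb E1=1$, and $\mathbb E(g^2)\ge0$ for $\deg g\le r+1$. When all base variables equal one, the slack $\ell$ of a precedence constraint or variable bound is $0$, $1$, $x_v$ or $1-x_v$. There $\ell g^2=(\ell g)^2$, so $\mathbb E(\ell g^2)\ge0$ for $\deg g\le r$.

Now let $\ell$ be the slack of (1), and let $\deg g\le r$. We have $|\ell(z(S,\emptyset))|\le\nu+1$, and $\ell(z(S,J))\ge(\nu+1)(\mu-1)$ for $J\ne\emptyset$. The function $J\mapsto g(z(S,J))$ has degree at most $r$ in $r+1$ bits, so its alternating sum vanishes. By Cauchy–Schwarz,
$$g(z(S,\emptyset))^2\le2^{r+1}\sum_{J\ne\emptyset}g(z(S,J))^2.$$
Put $\kappa=2^{\nu+r+1}$, which bounds the number of pairs $(S,J)$. Since $\mu=4\kappa^2$,
$$\mathbb E(\ell g^2)\ge\frac{\nu+1}4\Big(\frac{\mu-1}{\kappa}-3\kappa\Big)\sum_{S,\ J\ne\emptyset}g(z(S,J))^2\ge0.$$

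So $\mathbb E$ defines a point of level $r$, and $\sum_v\mathbb Ex_v\ge\frac98\alpha(\Gamma)$. The inequality $\sum_vx_v\le\alpha(\Gamma)$ is valid for the stable sets of $CG$, because $CG$ contains $\Gamma$. □

### 5.4 The Exponent

Finally, we show that the exponent in Corollary 3, and so in Theorem 3, has the right order. We use the theorem of Kaibel and Weltge [16] that every extended formulation of the correlation polytope $conv\{zz^{\mathsf T}:z\in\{0,1\}^m\}$ has size at least $1.5^m$.

**Proposition 3.** *Let $d\ge1$ and $K\ge2$, and suppose that $k=d(K-1)\ge2$. There are arbitrarily large instances with $d$ knapsack constraints for which every polytope between $conv(P)$ and $conv(P_K)$ needs an extended formulation of size at least $(n/k^2)^{0.29k}$.*

*Proof.* Take $k$ groups of $2^l$ *label items*, the items of each group being indexed by $\{0,1\}^l$. For any two label items in different groups, add a *pair item* of weight zero that requires both. Then $n\le k^24^l$. Divide the groups into $d$ blocks of $K-1$ groups. For each block, impose a knapsack constraint allowing at most $K-1$ of its label items.

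Every infeasible closed set contains $K$ label items of one block, and these form a cover. Hence $P=P_K$, and it suffices to consider $conv(P)$.

A feasible packing has at most $k$ label items, and so at most $\binom k2$ pair items. Equality holds exactly when it has one label item from each group and all the corresponding pair items. The vertices of this face correspond to the strings $z\in\{0,1\}^{kl}$.

On this face, each product $z_iz_j$ is a sum of label variables if $i$ and $j$ belong to the same group, and a sum of pair variables otherwise. The face therefore maps linearly onto the correlation polytope of order $kl$. So the size is at least $1.5^{kl}\ge(4^l)^{0.29k}\ge(n/k^2)^{0.29k}$. □

A bound $n^{\Omega(k)}$, for fixed $k$, also holds for semidefinite formulations. Every stable set polytope on $m$ nodes is a projection of a face of the correlation polytope of order $m$. Pelleriti and Pokutta [19] show that some of these polytopes need semidefinite formulations of size $2^{\Omega(m)}$.

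## 6 Conclusions and Future Work

We have shown that every inequality that follows from the precedence constraints, integrality and a given pool of covers is implied by one linear relaxation of polynomial size. This includes the clique-based facets, the whole stable set polytope of the conflict graph and, for fixed $K$, the lifted $K$-cover inequalities. No clique problem or lifting problem has to be solved.

These results are theoretical. The deterministic construction has a very large exponent, and we have made no computational tests. Procedure 1 is simple, however, and optimizing over one envelope is a minimum cut problem [20], so its use as a branching rule deserves study.

Two questions remain open. The first is whether $O(ns)$ envelopes always suffice. The second is whether Theorem 1 extends to weights of both signs, when a cover is defined as a set all of whose closed supersets are infeasible. That extension would include the blending constraints of mine planning.
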